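\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ol}{\overline}

\title{Minimax Nested Simulation for Sobol' Index Estimation: Split Surrogates, Latin Hypercube Sampling, and Sequential Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The numerator of a Sobol' index is the variance of a conditional expectation. Zhang and Chen (2026) showed that, when the output has a finite fourth moment, a split jackknife estimator of this quantity has mean squared error (MSE) $\cO(T^{-1})$ with $T$ model evaluations. This paper improves that rate and determines how far it can be improved. We construct two exactly unbiased estimators that work under both crude Monte Carlo (CMC) and Latin hypercube sampling (LHS). Their MSE is $o(T^{-1})$ for every model with a finite fourth moment. On Sobolev-type classes of any smoothness $s>0$ and any integrability $q\in[2,\infty]$, isotropic or not, we prove upper and lower bounds that match up to constants. The first estimator has inner-level sample size two and is minimax among all designs fixed in advance. The second has two stages and is minimax among all sequential procedures. In the isotropic case with $q=2$ and $d$ of the $p$ inputs frozen, the worst-case rate $T^{-1}$ can be beaten if and only if $s>d/4$. The optimal rate is $T^{-1-2s/p}$ when $s>d/2$. For $d/4<s<d/2$, the two-stage estimator is polynomially faster than every fixed design, including LHS and randomized quasi-Monte Carlo.
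\end{abstract}

\section{Introduction}

Sobol' indices measure the share of the output variance of a model that a group of inputs explains \citep{sobol}. Their numerator $V$ is the variance of a conditional expectation, so its estimation is a nested simulation problem. The pick--freeze estimators \citep{janon,owen13} and the ``$1\frac12$-level'' estimator of \citet{sun} have mean squared error (MSE) $\cO(T^{-1})$, where $T$ counts model evaluations.

\citet{zc} recently compared these methods with jackknife estimators, assuming a finite fourth moment. Under crude Monte Carlo (CMC), their split jackknife estimator has bias and MSE of order $\cO(T^{-1})$. Under Latin hypercube sampling (LHS), they obtain the rate $o(T^{-2/3})$ for the standard nested estimator of a first-order index. They also report that the jackknife estimators keep a nonvanishing bias under LHS when the inner-level sample size is fixed. None of their MSE guarantees is better than $\cO(T^{-1})$, and they name new sampling designs and higher-order indices as directions for further work.

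Several known methods exploit smoothness. Consider a model of smoothness $s$ with $p$ inputs, $d$ of which are frozen. The pick--freeze identity is an integral in dimension $2p-d$. Scrambled nets therefore give MSE $o(T^{-1})$ \citep{owen97}, and optimal randomized quadrature \citep{bakhvalov} gives $\cO(T^{-1-2s/(2p-d)})$ on H\"older classes. One may instead estimate the whole conditional expectation by parametric integration \citep{hs,heinrich} and plug it in. For $s>d/2$, this yields the bound $\cO(T^{-1-(2s-d)/p})$. For sufficiently smooth models, nested kernel quadrature \citep{cnb} has a squared error bound of order $T^{-2s/p}$, up to logarithms. \citet{panin} bounds the risk of metamodel-based indices, while \citet{kucherenko} and \citet{db} reduce variance by control variates, in the latter case together with importance sampling. The closest minimax result is that of \citet{blanchet}, who treat unconditional moments of a Sobolev function observed at independent uniform points. To our knowledge, the minimax rate for $V$ has not been determined when the evaluation points may be chosen.

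In this paper, we find this rate for fixed designs and for sequential procedures. Suppose that the model has a bounded fourth moment and $s$ derivatives in $L^q$, where $s>0$ and $2\le q\le\infty$. Put $\sigma=\big(s-d(1/q-1/4)_+\big)_+$. Theorem~\ref{thm:main} shows that the minimax MSE is of order
\[
T^{-1}\big(T^{-2s/p}+T^{-4\sigma/p}\big)\ \text{ for fixed designs},\qquad
T^{-1}\big(T^{-2s/p}+T^{-4\sigma/d}\big)\ \text{ for sequential procedures}.
\]
The only exception is $(q,s)=(2,d/2)$, where fixed designs lose exactly a factor $\log T$. The theorem also covers anisotropic smoothness. In particular, on H\"older classes $V$ can be estimated at the rate of a single integral in dimension $p$, whichever inputs are frozen.

Both rates are attained by unbiased estimators that do not use $q$ and need only an upper bound on $s$. The first replaces the preliminary sample mean of the split jackknife by two independent surrogate models. It shows that CMC or LHS with two inner-level observations is already an optimal fixed design. The second locates the large values of the conditional expectation and then samples there. The surrogate follows \citet{krieg}, and the locating step uses multilevel parametric integration with the randomized interpolation of \citet{heinrich}. That paper also found gains from adaptivity, for the linear problem of recovering a parametric integral in certain non-Hilbert norms. The gain found here concerns a scalar quadratic functional, and it already occurs in the Hilbert case $q=2$.

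Section~\ref{sec:review} sets up the problem. Sections~\ref{sec:fixed} and~\ref{sec:seq} present the two estimators. Section~\ref{sec:minimax} gives the lower bounds and the minimax rates, and Section~\ref{sec:conc} concludes. The proofs are in the appendices.

\section{Review of Sobol' Indices and the Estimation Problem}\label{sec:review}

This section recalls the estimation target and defines the risks to be studied.

\subsection{Sobol' Indices and the Split Jackknife Estimator}

Let $Y=f(X)$, where $f$ is a Borel function and $X$ is uniform on $[0,1)^p$. Other independent inputs reduce to this case by quantile transformations, and smoothness then refers to the transformed model. Fix a nonempty proper subset $\cU$ of $[p]=\{1,\dots,p\}$. Write a point as $(x,z)$, where the outer variable $x$ holds the coordinates in $\cU$ and the inner variable $z$ holds the others. For a function $\phi(x,z)$, let $\ol\phi(x)=\int\phi(x,z)\,dz$. With $L=\ol f$ and $\mu=\E Y$, the numerator and the index are
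\[
V=\Var\big(\E(Y\mid X_\cU)\big)=\|L\|_2^2-\mu^2,\qquad S^\cU=V/\Var(Y).
\]
We also use the norm $\|\phi\|_*=\|\ol{\phi^2}\|_2^{1/2}$. Since $\|f\|_*^4=\E\big[\E(Y^2\mid X_\cU)^2\big]\le\E Y^4$, the condition $\|f\|_*<\infty$ is weaker than a finite fourth moment.

With $K$ outer-level scenarios and two inner-level observations, the split jackknife (\textbf{SJ}) estimator of \citet{zc} reduces to
\begin{equation}\label{eq:sj}
V_{\rm SJ}=\frac1K\sum_{i=1}^K\big(f(x_i,z_i)-\widetilde\mu\big)\big(f(x_i,z_i')-\widetilde\mu\big),
\end{equation}
where $\widetilde\mu$ is the mean of an independent preliminary sample. Smoothness does not improve its rate under CMC. For example, if $f(x,z)=x_1$, its variance given $\widetilde\mu$ is at least $1/(180K)$.

\subsection{Model Classes and Minimax Risks}

Fix weights $\gamma_1,\dots,\gamma_p>0$ and an integer $r\ge2$, and put
\[
d=\sum_{i\in\cU}\gamma_i,\qquad D=\sum_{i\in[p]}\gamma_i,\qquad s_{\max}=r\min_i\gamma_i .
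\]
In the isotropic case all $\gamma_i$ equal one, so that $d=|\cU|$ and $D=p$. Let $\Delta^r_{h,i}f$ be the $r$th difference of $f$ with step $h$ in coordinate $i$, set to zero where it involves a point outside the cube. Let $\omega_i(f,t)_q=\sup_{0<h\le t}\|\Delta_{h,i}^rf\|_q$. For $0<s<s_{\max}$ and $2\le q\le\infty$, define
\[
|f|_{s,q}=\max_i\Big\|\big(2^{js}\omega_i(f,2^{-j\gamma_i})_q\big)_{j\ge0}\Big\|_{\ell^q},\qquad
\cF=\{f:\ \|f\|_4\le1,\ |f|_{s,q}\le1\}.
\]
This is the usual $B_{q,q}$ Besov seminorm, with smoothness $s/\gamma_i$ in coordinate $i$. It gives the Sobolev spaces $H^s$ for $q=2$ and the H\"older--Zygmund spaces for $q=\infty$. Every $s>0$ is covered by taking $r$ large. Throughout,
\begin{equation}\label{eq:par}
q_0=\min(q,4),\qquad c=\frac1{q_0}-\frac14,\qquad \sigma=(s-cd)_+,\qquad
\lambda_T=\begin{cases}\log T,&(q,s)=(2,d/2),\\ 1,&\text{otherwise.}\end{cases}
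\end{equation}

A \emph{sequential procedure} evaluates $f$ at no more than $T$ points. Each point, and the final estimate, is a measurable function of a random seed and of the outputs observed so far. The procedure has a \emph{fixed design} if the points depend on the seed only. CMC, LHS and randomized quasi-Monte Carlo with prescribed sample sizes are fixed designs. We write $\cR_{\rm seq}(T)$ and $\cR_{\rm fix}(T)$ for the infimum of $\sup_{f\in\cF}\E(\widehat V-V)^2$ over the two families. Biased estimators are allowed in both.

The constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $p,r,\gamma,s,q$, but not on $f$, $T$ or the levels introduced below. All statements concern sufficiently large $T$.

\section{Unbiased Nested Simulation Under Crude Monte Carlo and Latin Hypercube Sampling}\label{sec:fixed}

The SJ estimator multiplies two residuals from a fitted constant. In this section we fit a piecewise polynomial instead. Subsection~\ref{sub:sur} builds the surrogate, and Subsection~\ref{sub:ss} gives the estimator.

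A \emph{batch} of size $n\ge2$ is a CMC sample or an LHS sample from a unit cube, and $\hE_n[\phi]$ is the average of $\phi$ over it. Each occurrence of $\hE$ uses a new batch, independent of all others. Under either scheme, every square-integrable $\phi$ satisfies
\begin{equation}\label{eq:batch}
\E\,\hE_n[\phi]=\int\phi,\qquad \Var\big(\hE_n[\phi]\big)\le\frac{\Var(\phi)}{n-1}\le\frac2n\int\phi^2 .
\end{equation}
For LHS, the variance bound is due to \citet{owen97}. No other property of the batches is used.

\subsection{A Surrogate from the Preliminary Sample}\label{sub:sur}

At level $j\ge0$, divide coordinate $i$ into $2^{\lceil j\gamma_i\rceil}$ equal intervals. This gives nested partitions of the cube into $M_j\asymp2^{jD}$ \emph{cells}. It also divides the range of $x$ into \emph{outer cells}, whose number is of order $2^{jd}$. Let $\Pi_j$ be the orthogonal projection onto the functions that are, on each cell, polynomials of degree less than $r$ in each variable. Let $P_j$ be the corresponding projection in $x$ alone. Denote their kernels by $K_j$ and $k_j$.

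Given $n$, put $J=\lfloor D^{-1}\log_2n\rfloor$ and $C_0=\lceil r^{4p}2^{2s_{\max}+2}\rceil$. As in \citet{krieg}, we repeatedly estimate the projection of the current residual:
\begin{equation}\label{eq:sur}
g_{-1}=0,\qquad g_j(w)=g_{j-1}(w)+\hE_{C_0M_j}\big[K_j(w,\cdot)\,(f-g_{j-1})\big],\qquad j=0,\dots,J .
\end{equation}
At each level, one batch serves all points $w$. The \emph{surrogate} is $g=g_J$. It costs $\cO(n)$ evaluations, and its integrals can be computed exactly.

\subsection{The Split Surrogate Estimator}\label{sub:ss}

Let $g$ and $g'$ be independent surrogates, with residuals $h=f-g$ and $h'=f-g'$. Put
\begin{equation}\label{eq:mu}
\widehat\mu=\int g+\hE_n[h],\qquad \widehat\mu'=\int g'+\hE_n[h'] .
\end{equation}
The split surrogate (\textbf{SS}) estimator is
\begin{equation}\label{eq:ss}
V_{\rm SS}=\langle\ol g,\ol{g'}\rangle+\hE_n\Big[\ol g(x)\,h'(x,z')+\ol{g'}(x)\,h(x,z)+h(x,z)\,h'(x,z')\Big]-\widehat\mu\,\widehat\mu' .
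\end{equation}
The batch in \eqref{eq:ss} consists of triples $(x,z,z')$, as in \eqref{eq:sj}. The design is fixed and uses at most $C_1n$ evaluations, where $C_1$ depends only on $p,r,\gamma$. We take $n=\lfloor T/C_1\rfloor$. The next result is proved in Appendix~\ref{app:ss}.

\begin{proposition}\label{prop:ss}
Under CMC or LHS, the following statements hold. They remain true for $\cU=[p]$.
\begin{enumerate}
\item[(i)] If $\|f\|_*<\infty$, then $\E V_{\rm SS}=V$, $\Var(V_{\rm SS})\lesssim\|f\|_*^4\,T^{-1}$, and $\Var(V_{\rm SS})=o(T^{-1})$.
\item[(ii)] If $f\in\cF$, then $\Var(V_{\rm SS})\lesssim T^{-1}\big(\lambda_TT^{-2s/D}+T^{-4\sigma/D}\big)$.
\end{enumerate}
\end{proposition}

Part (i) improves the bias and the MSE order of the SJ estimator under a weaker moment condition. It also holds under LHS with a fixed inner-level sample size. Part (ii) quantifies the gain. Its second term comes from models in which $L$ and the residual are both large on one small outer cell. A fixed design cannot know which cell this is, which suggests a second sampling stage.

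\section{Nested Simulation with Sequential Allocation}\label{sec:seq}

This section uses a pilot estimate of $L$ to choose the outer-level scenarios. Subsection~\ref{sub:pilot} constructs the pilot, and Subsection~\ref{sub:ts} gives the estimator.

\subsection{A Multilevel Pilot}\label{sub:pilot}

Put $H=\lfloor d^{-1}\log_2n\rfloor\ge J$, so that level $H$ has of order $n$ outer cells. To pass from level $J$ to level $H$, we need an unbiased estimate of $(f-P_jf)(x,z)$ at bounded cost.

Let $Q$ be the outer cell of level $j$ that contains $x$. Form a tensor grid in $Q$ whose nodes in coordinate $i$ have relative positions $(k+U_i)/r$, $k=0,\dots,r-1$, where the $U_i$ are independent and uniform on $[0,1)$. Let $\pi$ be the polynomial, of degree less than $r$ in each variable, that interpolates $f(\cdot,z)$ on this grid. Draw $\xi$ uniformly and independently from $Q$, and set
\begin{equation}\label{eq:R}
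R_j(x,z)=f(x,z)-\pi(x)-|Q|\,k_j(x,\xi)\big(f(\xi,z)-\pi(\xi)\big).
\end{equation}
This costs $r^{|\cU|}+2$ evaluations. When $R_j$ appears in a batch average, the uniform variables that generate $U_i$ and $\xi$ are additional coordinates of the batch.

With a new surrogate $g$ and $n_j=1+\lceil n/(H-j)^2\rceil$, the \emph{pilot} is the function
\begin{equation}\label{eq:pilot}
a(\cdot)=\ol g(\cdot)+\hE_n\big[k_J(\cdot,x)\,(f-g)(x,z)\big]+\sum_{j=J}^{H-1}\hE_{n_j}\big[k_{j+1}(\cdot,x)\,R_j(x,z)\big].
\end{equation}
It lies in the range of $P_H$ and costs $\cO(n)$ evaluations.

\subsection{The Two-Stage Estimator}\label{sub:ts}

Take independent pilots $a,a'$ and a further independent surrogate $g''$, and put $b=a+a'$. In the second stage, draw $n$ independent pairs $(x_i,z_i)$, where $x_i$ has density $b^2/\|b\|_2^2$ and $z_i$ is uniform and independent of $x_i$. Estimate $\langle b,L\rangle$ by
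\[
\widehat I=\langle b,\ol{g''}\rangle+\frac{\|b\|_2^2}{n}\sum_{i=1}^n\frac{(f-g'')(x_i,z_i)}{b(x_i)},
\]
with $\widehat I=0$ if $b=0$. The two-stage (\textbf{TS}) estimator is
\begin{equation}\label{eq:ts}
V_{\rm TS}=\widehat I-\langle a,a'\rangle+\hE_n\big[R_H(x,z)\,R_H'(x,z')\big]-\widehat\mu\,\widehat\mu' .
\end{equation}
Here $R_H$ and $R'_H$ use separate auxiliary coordinates, and $\widehat\mu,\widehat\mu'$ are as in \eqref{eq:mu}. The first two terms estimate $\|P_HL\|_2^2$, and the third estimates $\|L-P_HL\|_2^2$. The use of two independent fits, here and in \eqref{eq:ss}, is the double cross-fitting device of semiparametric estimation \citep{nr}. The cost is at most $C_2n$, where $C_2$ depends only on $p,r,\gamma$, and we take $n=\lfloor T/C_2\rfloor$. Appendix~\ref{app:ts} proves the following result.

\begin{proposition}\label{prop:ts}
With CMC or LHS batches, the following statements hold.
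\begin{enumerate}
\item[(i)] If $\|f\|_*<\infty$, then $\E V_{\rm TS}=V$, $\Var(V_{\rm TS})\lesssim\|f\|_*^4\,T^{-1}$, and $\Var(V_{\rm TS})=o(T^{-1})$.
\item[(ii)] If $f\in\cF$, then $\Var(V_{\rm TS})\lesssim T^{-1}\big(T^{-2s/D}+T^{-4\sigma/d}\big)$.
\end{enumerate}
\end{proposition}

Compared with Proposition~\ref{prop:ss}, the logarithm has disappeared, and the outer dimension $d$ has replaced $D$ in the second term.

\section{Lower Bounds and Minimax Rates}\label{sec:minimax}

This section shows that neither upper bound can be improved. Subsection~\ref{sub:num} treats the numerator, and Subsection~\ref{sub:index} treats the normalized index.

\subsection{The Sobol' Index Numerator}\label{sub:num}

The following lower bounds are proved in Appendix~\ref{app:low}.

\begin{proposition}\label{prop:low}
We have $\cR_{\rm seq}(T)\gtrsim T^{-1-2s/D}+T^{-1-4\sigma/d}$ and $\cR_{\rm fix}(T)\gtrsim\lambda_TT^{-1-4\sigma/D}$.
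\end{proposition}

Note that $\cR_{\rm fix}\ge\cR_{\rm seq}$, and that $4\sigma=2s$ when $(q,s)=(2,d/2)$. Propositions~\ref{prop:ss}--\ref{prop:low} therefore give the main result.

\begin{theorem}\label{thm:main}
For every nonempty proper subset $\cU$ of $[p]$, every $0<s<s_{\max}$ and every $2\le q\le\infty$,
\[
\cR_{\rm fix}(T)\asymp T^{-1}\big(\lambda_TT^{-2s/D}+T^{-4\sigma/D}\big),\qquad
\cR_{\rm seq}(T)\asymp T^{-1}\big(T^{-2s/D}+T^{-4\sigma/d}\big),
\]
with $\sigma$ and $\lambda_T$ as in \eqref{eq:par}. The unbiased estimators $V_{\rm SS}$ and $V_{\rm TS}$ attain these respective rates for all such $s$ and $q$ simultaneously.
\end{theorem}

There are three regimes. If $s\le cd$, no procedure improves the worst-case order $T^{-1}$. If $cd<s<2cd$, both risks are polynomially smaller than $T^{-1}$, and the TS estimator is polynomially better than every fixed design. If $s\ge2cd$, both risks are of order $T^{-1-2s/D}$, apart from the factor $\lambda_T$. The last regime contains all classes with $q\ge4$. More than two stages never improve the rate.

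\medskip
\noindent\textbf{Illustrative example.} Consider six inputs and a model with a square-integrable gradient, so that $\gamma_i=1$, $s=1$ and $q=2$. Table~\ref{tab} shows that all the regimes occur as the number of frozen inputs varies.

\begin{table}[ht]
\centering
\caption{Worst-case MSE orders for the numerator when $p=6$, $s=1$ and $q=2$.}\label{tab}
\smallskip
\begin{tabular}{lcccc}
\hline
Estimator & $|\cU|=1$ & $|\cU|=2$ & $|\cU|=3$ & $|\cU|=4,5$\\ \hline
SJ in \eqref{eq:sj}, under CMC & $T^{-1}$ & $T^{-1}$ & $T^{-1}$ & $T^{-1}$\\
SS in \eqref{eq:ss}, optimal fixed design & $T^{-4/3}$ & $T^{-4/3}\log T$ & $T^{-7/6}$ & $T^{-1}$\\
TS in \eqref{eq:ts}, optimal overall & $T^{-4/3}$ & $T^{-4/3}$ & $T^{-4/3}$ & $T^{-1}$\\ \hline
\end{tabular}
\end{table}

\subsection{The Normalized Index}\label{sub:index}

At rates faster than $T^{-1}$, the sample variance is no longer an adequate estimate of the denominator. We use instead the SS estimator with $\cU=[p]$. The proof of the next result is in Appendix~\ref{app:index}.

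\begin{proposition}\label{prop:index}
Suppose that $(q,s)\ne(2,D/2)$, and put $\sigma'=(s-cD)_+$. Fix a sufficiently small $v_0>0$. The minimax MSE for $S^\cU$ over $\{f\in\cF:\Var(Y)\ge v_0\}$ is of order
\[
T^{-1}\big(T^{-2s/D}+T^{-4\sigma'/D}\big),
\]
both for fixed designs and for sequential procedures. The constants may depend on $v_0$.
\end{proposition}

The same rate holds for the total-effect index $1-S^{[p]\setminus\cU}$. In the isotropic case with $\sigma'>0$, it corresponds to the rate for a second moment in \citet{blanchet}. Thus the denominator sets the rate for the ratio, and the gain from sequential allocation concerns the numerator. The numerators suffice for ranking groups of inputs, because the denominator is common to all of them.

\section{Conclusions}\label{sec:conc}

We have determined the minimax MSE for the Sobol' index numerator on a scale of smoothness classes with a bounded fourth moment. Replacing the preliminary mean of the split jackknife by two surrogates removes the bias, also under LHS, and gives the best rate available to any fixed design. One further sampling stage gives the best rate available to any procedure.

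These results concern orders of convergence. The constants in our bounds grow exponentially with $p$, and we have not studied finite-budget performance numerically. The estimators use the anisotropy weights $\gamma_i$, and they require control of all random inputs of the model. Unknown weights and integrability $q<2$ are not treated here.

\appendix

\section{Proofs in Section~\ref{sec:fixed}}

Nothing in this appendix uses $d<D$. If $\cU=[p]$, the variable $z$ is absent and $\ol\phi=\phi$.

\subsection{Auxiliary Lemmas}

Let $A_j$ denote averaging over the cells of level $j$, and let $B_j$ denote averaging in $x$ over the outer cells. Both are contractions on every $L^t$, $t\ge1$. We have $\ol{A_j\phi}=B_j\ol\phi$ and $\ol{\Pi_j\phi}=P_j\ol\phi$. The kernels $K_j$ and $k_j$ vanish unless their arguments lie in the same cell or outer cell. Expansion in Legendre polynomials gives
\begin{equation}\label{eq:kernel}
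|K_j|\le r^{2p}M_j,\qquad |k_j|\lesssim2^{jd},\qquad |\Pi_j\phi|\lesssim A_j|\phi|,\qquad |P_j\phi|\lesssim B_j|\phi| .
\end{equation}
If a function $\phi$ of $x$ satisfies $|\phi|\lesssim B_j|\phi|$, then
\begin{equation}\label{eq:inverse}
\|\phi\|_{t'}\lesssim2^{jd(1/t-1/t')}\|\phi\|_t,\qquad 1\le t\le t'\le\infty .
\end{equation}
For $t'=\infty$ this is H\"older's inequality on an outer cell. The general case follows from $\|\phi\|_{t'}\le\|\phi\|_\infty^{1-t/t'}\|\phi\|_t^{t/t'}$.

Put $e_j=f-\Pi_jf$ for $j\ge0$, and $e_{-1}=f$.

\begin{lemma}\label{lem:approx}
If $\|f\|_*<\infty$, then $\|e_j\|_*\lesssim\|f\|_*$, $\|e_j\|_*\to0$, and $\|f-P_jf\|_*\lesssim\|e_j\|_*$. If $f\in\cF$, then
\[
\big\|\big(2^{js}\|e_j\|_{q_0}\big)_{j\ge0}\big\|_{\ell^q}\lesssim1\qquad\text{and}\qquad\|e_j\|_*\lesssim2^{-j\sigma}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:kernel}, both $\ol{(\Pi_j\phi)^2}$ and $\ol{(P_j\phi)^2}$ are $\lesssim B_j\ol{\phi^2}$. Hence $\Pi_j$ and $P_j$ are uniformly bounded in the norm $\|\cdot\|_*$. This proves the first claim. It also proves the third, since $f-P_jf=e_j-P_je_j$. Uniformly continuous functions are dense in this norm, by truncation and the inequality $\|\cdot\|_*\le\|\cdot\|_4$. For such functions $\Pi_j\phi\to\phi$ uniformly, and the second claim follows.

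Now let $f\in\cF$. We use Whitney's inequality in averaged form \citep[Chapter~6, Sections~4--5]{dl}. For an interval $I$ and $\phi\in L^{q_0}(I)$, it states that
\[
\inf_{\deg\pi<r}\int_I|\phi-\pi|^{q_0}\le\frac{C(r,q_0)}{|I|}\int_0^{|I|}\int_{\{y:\ y,\,y+rh\in I\}}|\Delta_h^r\phi(y)|^{q_0}\,dy\,dh .
\]
Let $\Pi_j^{(i)}$ be the level-$j$ projection in coordinate $i$ alone. On each interval it reproduces polynomials and has $L^{q_0}$ norm at most $r^2$. Sum Whitney's inequality over the intervals and integrate over the other coordinates. This gives
\[
\|f-\Pi_j^{(i)}f\|_{q_0}\lesssim\omega_i(f,2^{-j\gamma_i})_{q_0}\le\omega_i(f,2^{-j\gamma_i})_q .
\]
Since $\Pi_j=\prod_i\Pi_j^{(i)}$, telescoping over $i$ proves the $\ell^q$ bound.

For $\sigma=0$, the last bound follows from $\|e_j\|_*\lesssim\|f\|_*\le1$. Let $\sigma>0$, and put $u=e_k-e_{k+1}$ and $N=(\ol{u^2})^{1/2}$. Since $P_{k+1}u=u$, Minkowski's inequality and \eqref{eq:kernel} give $N\lesssim B_{k+1}N$. By \eqref{eq:inverse} and $q_0\ge2$,
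\[
\|u\|_*=\|N\|_4\lesssim2^{kcd}\|N\|_{q_0}\le2^{kcd}\|u\|_{q_0}\lesssim2^{-k\sigma}.
\]
Summing over $k\ge j$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:sur}
Let $g$ be the surrogate, and put $v(x)=\E\,\ol{(f-g)^2}(x)$. If $\|f\|_*<\infty$, then $\E g=\Pi_Jf$, $\|v\|_2\lesssim\|f\|_*^2$, and $\|v\|_2\to0$ as $n\to\infty$. If $f\in\cF$, then
\[
\|v\|_1\le\|v\|_{q_0/2}\lesssim2^{-2Js},\qquad\|v\|_2\lesssim2^{-2J\sigma}.
\]
\end{lemma}

\begin{proof}
Given $g_{j-1}$, the mean of $g_j$ in \eqref{eq:sur} is $g_{j-1}+\Pi_j(f-g_{j-1})=\Pi_jf$. By \eqref{eq:batch} and \eqref{eq:kernel}, its conditional variance is pointwise at most $\theta A_j(f-g_{j-1})^2$, where $\theta=2r^{4p}/C_0\le2^{-2s_{\max}-1}$. Hence $v_j=\E\,\ol{(f-g_j)^2}$ satisfies $v_j\le\ol{e_j^2}+\theta B_jv_{j-1}$, with $v_{-1}=\ol{e_{-1}^2}$. For every $t\ge1$, it follows that
\[
\|v\|_t\le\sum_{j=-1}^J\theta^{J-j}\,\big\|\ol{e_j^2}\big\|_t .
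\]
We have $\|\ol{e_j^2}\|_2=\|e_j\|_*^2$ and $\|\ol{e_j^2}\|_{q_0/2}\le\|e_j\|_{q_0}^2$. Since $\theta2^{2\sigma}\le\theta2^{2s}\le1/2$, all the claims follow from Lemma~\ref{lem:approx}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:ss}}\label{app:ss}

\begin{proof}
The variables $\widehat\mu$ and $\widehat\mu'$ are independent. Each has mean $\mu$ given its surrogate, and variance at most $2\|v\|_1/n$. Therefore
\begin{equation}\label{eq:muvar}
\E(\widehat\mu\widehat\mu')=\mu^2,\qquad\Var(\widehat\mu\widehat\mu')\le\frac{4\mu^2\|v\|_1}{n}+\frac{4\|v\|_1^2}{n^2}\lesssim\frac{\|f\|_*^2\|v\|_1}{n}.
\end{equation}
Given $g$ and $g'$, the first two terms of \eqref{eq:ss} have total mean
\[
\langle\ol g,\ol{g'}\rangle+\langle\ol g,L-\ol{g'}\rangle+\langle\ol{g'},L-\ol g\rangle+\langle L-\ol g,L-\ol{g'}\rangle=\|L\|_2^2 .
\]
This proves unbiasedness. As this conditional mean is constant, \eqref{eq:batch} and the independence of $g$ and $g'$ bound the variance of these two terms by $(6/n)\int\big(2v\,\E\ol g^{\,2}+v^2\big)$. Moreover, $\E\ol g=P_JL$ and $\Var\ol g(x)\le\E(\ol g-L)^2(x)\le v(x)$. Thus
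\begin{equation}\label{eq:ssvar}
n\Var(V_{\rm SS})\lesssim\int(P_JL)^2v+\|v\|_2^2+\|f\|_*^2\|v\|_1 .
\end{equation}
Since $\|P_JL\|_4\lesssim\|L\|_4\le\|f\|_*$, the right side is $\lesssim\|f\|_*^2\|v\|_2$. Lemma~\ref{lem:sur} now gives (i), and also (ii) when $\sigma=0$.

Let $f\in\cF$ and $\sigma=s-cd>0$. Recall that $2^J\asymp T^{1/D}$. Lemma~\ref{lem:sur} bounds the last two terms of \eqref{eq:ssvar} as required. Define $q_1\in[4,\infty]$ by $1/q_0+1/q_1=1/2$. H\"older's inequality gives
\begin{equation}\label{eq:holder}
\int(P_JL)^2v\le\|P_JL\|_{q_1}^2\|v\|_{q_0/2}\lesssim2^{-2Js}\|P_JL\|_{q_1}^2 .
\end{equation}
A similar pairing of norms is used by \citet{blanchet}. Write $P_JL=P_0L+\sum_{k=0}^{J-1}u_k$, where $u_k=\ol{e_k-e_{k+1}}$ and $\|P_0L\|_\infty\lesssim1$. By Lemma~\ref{lem:approx}, the numbers $t_k=2^{ks}\|u_k\|_{q_0}$ have $\ell^q$ norm $\lesssim1$. Since $1/q_0-1/q_1=2c$, inequality \eqref{eq:inverse} gives $\|u_k\|_{q_1}\lesssim2^{k(2cd-s)}t_k$. There are four cases.

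If $s>2cd$, then $\|P_JL\|_{q_1}\lesssim1$.

If $s<2cd$, then $\|P_JL\|_{q_1}\lesssim2^{J(2cd-s)}$, so \eqref{eq:holder} is $\lesssim2^{-4J\sigma}$.

If $s=2cd$ and $q=2$, then $s=d/2$. The Cauchy--Schwarz inequality gives $\|P_JL\|_{q_1}^2\lesssim1+J\lesssim\log T$.

If $s=2cd$ and $q>2$, then $q<4$ and $d/q-s=d/q_1>0$. We use the splitting argument of \citet{hedberg}. The function $G=\big(\sum_k|2^{ks}u_k|^q\big)^{1/q}$ satisfies $\|G\|_q\lesssim1$. By its definition and \eqref{eq:inverse},
\[
|u_k|\lesssim\min\big(2^{-ks}G,\ 2^{k(d/q-s)}\big).
\]
Splitting the sum over $k$ where $2^{kd/q}=G$ gives $\sum_k|u_k|\lesssim G^{1-sq/d}=G^{q/q_1}$. Hence $\|P_JL\|_{q_1}\lesssim1$.

In every case, \eqref{eq:holder} is $\lesssim\lambda_TT^{-2s/D}+T^{-4\sigma/D}$, which proves (ii).
\end{proof}

\section{Proofs in Section~\ref{sec:seq}}

\subsection{Auxiliary Lemmas}

\begin{lemma}\label{lem:R}
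Let $\|f\|_*<\infty$, and take expectations over the auxiliary variables in \eqref{eq:R}. Then $\E R_j=f-P_jf$. Moreover, $\nu_j(x)=\int\E R_j(x,z)^2\,dz$ satisfies $\|\nu_j\|_2\lesssim\|e_j\|_*^2$.
\end{lemma}

\begin{proof}
Averaging over $\xi$ gives $f-\pi-P_j(f-\pi)$ on $Q$. This equals $f-P_jf$, because $P_j\pi=\pi$ there.

Interpolation reproduces polynomials. Hence $R_j$ is unchanged when $f$ is replaced by $e=f-P_jf$. In each coordinate, the nodes are separated by a fraction $1/r$ of the side length, so the Lagrange basis is uniformly bounded on $Q$. Together with \eqref{eq:kernel}, this gives
\[
R_j(x,z)^2\lesssim e(x,z)^2+e(\xi,z)^2+\sum_{\text{nodes }y}e(y,z)^2 .
\]
The point $\xi$ and each node have densities at most $r^{|\cU|}/|Q|$ on $Q$. Thus $\nu_j\lesssim\ol{e^2}+B_j\ol{e^2}$, and Lemma~\ref{lem:approx} gives $\|\nu_j\|_2\lesssim\|e\|_*^2\lesssim\|e_j\|_*^2$.
\end{proof}

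\begin{lemma}\label{lem:pilot}
Let $\|f\|_*<\infty$. The pilot has mean $P_HL$. The Hilbert--Schmidt norm of its covariance operator $\Sigma$ on the range of $P_H$ satisfies
\begin{equation}\label{eq:hs}
n\|\Sigma\|_{\rm HS}\lesssim2^{Jd/2}\|v\|_2+\sum_{j=J}^{H-1}(H-j)^2\,2^{jd/2}\|e_j\|_*^2 .
\end{equation}
\end{lemma}

\begin{proof}
Given $g$, the first two terms of \eqref{eq:pilot} have total mean $\ol g+P_J(L-\ol g)=P_JL$. By Lemma~\ref{lem:R}, the term with index $j$ has mean $P_{j+1}(L-P_jL)=P_{j+1}L-P_jL$. These means add up to $P_HL$.

The contributions just listed are independent, so their covariance operators add. The inner product of the term with index $j$ and a function $\phi(x)$ is $\hE_{n_j}[(P_{j+1}\phi)R_j]$. By \eqref{eq:batch}, its variance is at most $(2/n_j)\int(P_{j+1}\phi)^2\nu_j$. The covariance operator of this term is therefore at most $(2/n_j)P_{j+1}\nu_jP_{j+1}$ in the positive semidefinite order, where $\nu_j$ acts by multiplication. Conditioning on $g$ shows in the same way that the covariance operator of the first two terms is at most $(2/n)P_JvP_J$.

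The Hilbert--Schmidt norm is monotone on positive semidefinite operators. For $\nu\ge0$,
\[
\|P_j\nu P_j\|_{\rm HS}^2=\iint k_j(x,x')^2\,\nu(x)\nu(x')\,dx\,dx'\le\int k_j(x,x)\,\nu(x)^2\,dx\lesssim2^{jd}\|\nu\|_2^2 .
\]
Here we used $2\nu(x)\nu(x')\le\nu(x)^2+\nu(x')^2$ and $\int k_j(x,x')^2dx'=k_j(x,x)$. The triangle inequality, Lemma~\ref{lem:R} and $n_j\ge n/(H-j)^2$ now give \eqref{eq:hs}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:ts}}\label{app:ts}

\begin{proof}
Put $\ell=P_HL$. Since $b$ lies in the range of $P_H$, we have $\langle b,L\rangle-\langle a,a'\rangle=\|\ell\|_2^2-\langle a-\ell,a'-\ell\rangle$. Also $V=\|\ell\|_2^2+\|L-\ell\|_2^2-\mu^2$. Hence
\[
V_{\rm TS}-V=\big(\widehat I-\langle b,L\rangle\big)-\langle a-\ell,a'-\ell\rangle+\big(\hE_n[R_HR_H']-\|L-\ell\|_2^2\big)-\big(\widehat\mu\widehat\mu'-\mu^2\big).
\]
We treat the four terms in order.

Given $b\ne0$ and $g''$, the variable $\|b\|_2^2(f-g'')(x_i,z_i)/b(x_i)$ has mean $\langle b,L-\ol{g''}\rangle$ and second moment at most $\|b\|_2^2\|f-g''\|_2^2$. The first term vanishes if $b=0$. It therefore has mean zero and second moment at most $\E\|b\|_2^2\,\|v\|_1/n$.

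The second term has mean zero and second moment $\tr\Sigma^2=\|\Sigma\|_{\rm HS}^2$, because $a$ and $a'$ are independent copies with mean $\ell$. By Lemma~\ref{lem:R} and \eqref{eq:batch}, the third has mean zero and second moment at most $2\|\nu_H\|_2^2/n$. The fourth is covered by \eqref{eq:muvar}. In particular, $V_{\rm TS}$ is unbiased.

Let $\delta=\|v\|_2+\sup_{j\ge J}\|e_j\|_*^2$. By Lemmas~\ref{lem:approx} and~\ref{lem:sur}, $\delta\lesssim\|f\|_*^2$ and $\delta\to0$. Since $2^{Hd}\asymp n$, inequality \eqref{eq:hs} gives $\|\Sigma\|_{\rm HS}\lesssim n^{-1/2}\delta$. The range of $P_H$ has dimension $\lesssim n$, so $\tr\Sigma\lesssim n^{1/2}\|\Sigma\|_{\rm HS}\lesssim\delta$. Consequently $\E\|b\|_2^2\le4(\|\ell\|_2^2+\tr\Sigma)\lesssim\|f\|_*^2$, and
\begin{equation}\label{eq:tsvar}
\Var(V_{\rm TS})\lesssim n^{-1}\big(\|f\|_*^2\|v\|_1+\|e_H\|_*^4\big)+\|\Sigma\|_{\rm HS}^2 .
\end{equation}
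The right side is $\lesssim\|f\|_*^2\,\delta/n$, which proves (i).

Let $f\in\cF$. Then $\|v\|_1\lesssim n^{-2s/D}$ and $\|e_H\|_*^4\lesssim n^{-4\sigma/d}$. By \eqref{eq:hs},
\[
\|\Sigma\|_{\rm HS}\lesssim n^{-1}\sum_{j=J}^H(1+H-j)^2\,2^{j(d/2-2\sigma)} .
\]
If $\sigma<d/4$, the sum is $\lesssim2^{H(d/2-2\sigma)}$, and so $\|\Sigma\|_{\rm HS}^2\lesssim n^{-1-4\sigma/d}$. If $\sigma\ge d/4$, the sum is $\lesssim(\log n)^3\,2^{J(d/2-2\sigma)}$. In this case $s=\sigma+cd\le\sigma+d/4\le2\sigma$. Since $d<D$, we obtain
\[
\|\Sigma\|_{\rm HS}^2\lesssim(\log n)^6\,n^{-2+d/D-2s/D}\lesssim n^{-1-2s/D}.
\]
Substituting these bounds into \eqref{eq:tsvar} proves (ii).
\end{proof}

\section{Proofs in Section~\ref{sec:minimax}}

\subsection{Auxiliary Lemmas}

The first lemma is a form of the averaging method of \citet{bakhvalov}.

\begin{lemma}\label{lem:test}
Consider a procedure that estimates a functional $\Phi(f)$ from at most $T$ evaluations. Let $\phi_1,\dots,\phi_M$ have disjoint supports, and let $\tau>0$.
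\begin{enumerate}
\item[(a)] Suppose that $M\ge2T$ and $|\Phi(f_0+\phi_k)-\Phi(f_0)|\ge\tau$ for all $k$. Then the MSE is at least $\tau^2/8$ at $f_0$ or at some $f_0+\phi_k$.
\item[(b)] Put $f_\varepsilon=f_0+\sum_k\varepsilon_k\phi_k$, and suppose that $\partial\Phi(f_\varepsilon)/\partial\varepsilon_k\ge\tau$ on $[-1,1]^M$ for all $k$. Suppose that, for each $\varepsilon\in\{-1,1\}^M$, the expected number of supports containing an evaluation point is at most $M/2$. Then the MSE is at least $\tau^2M/2$ for some $\varepsilon\in\{-1,1\}^M$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) When the procedure runs on $f_0$, the support of some $\phi_k$ is missed with probability at least $1/2$. On this event, the same seed gives the same estimate for $f_0$ and $f_0+\phi_k$. The two squared errors then add up to at least $\tau^2/2$.

(b) Draw the signs independently and uniformly. Reveal $\varepsilon_k$ when the support of $\phi_k$ is visited. Given the seed and the revealed signs, the estimate is fixed, and the remaining signs are independent and uniform. Each remaining sign has conditional covariance at least $\tau$ with $\Phi(f_\varepsilon)$. By Bessel's inequality, the conditional variance of $\Phi(f_\varepsilon)$ is at least $\tau^2$ times the number of remaining signs. Taking expectations proves the claim.
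\end{proof}

Call a smooth function $\phi$ on the cube a \emph{bump of level $j$ and mass $m$} if its support has measure $\lesssim m$, $\|\phi\|_\infty\lesssim1$, and $\|\partial_i^r\phi\|_\infty\lesssim2^{jr\gamma_i}$ for all $i$.

\begin{lemma}\label{lem:bump}
Put $\eta=\min(s,s_{\max}-s)>0$. A bump of level $j$ and mass $m$ satisfies $\|\phi\|_4\lesssim m^{1/4}$ and
\[
2^{ks}\omega_i(\phi,2^{-k\gamma_i})_q\lesssim2^{js}m^{1/q}\,2^{-\eta|k-j|}\qquad(k\ge0).
\]
In particular, $|\phi|_{s,q}\lesssim2^{js}m^{1/q}$.
\end{lemma}

\begin{proof}
The first bound is immediate. For the second, use $\|\Delta_{h,i}^r\phi\|_q\le2^r\|\phi\|_q$ when $k\le j$, and $\|\Delta_{h,i}^r\phi\|_q\le h^r\|\partial_i^r\phi\|_q$ when $k>j$.
\end{proof}

Below, $\kappa>0$ is a sufficiently small constant that does not depend on $T$. For a cell or an outer cell $Q$, let $\psi_Q$ be the affine copy on $Q$ of a fixed nonzero smooth function with values in $[0,1]$ and compact support in the open unit cube of the same dimension. We write $L_\varepsilon$ and $\mu_\varepsilon$ for the conditional mean and the mean of $f_\varepsilon$. In the setting of Lemma~\ref{lem:test}(b),
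\begin{equation}\label{eq:deriv}
\frac{\partial V(f_\varepsilon)}{\partial\varepsilon_k}=2\iint\big(L_\varepsilon(x)-\mu_\varepsilon\big)\,\phi_k(x,z)\,dx\,dz .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:low}}\label{app:low}

\begin{proof}
\emph{Step 1: the term $T^{-1-2s/D}$.} Let $x_1$ be an outer coordinate and $z_1$ an inner coordinate. Put $f_0=\kappa(x_1+z_1-1)$, so that $|f_0|_{s,q}=0$. Take the least $j$ with $M_j\ge32T$; then $2^{jD}\asymp T$. The region $\Gamma=\{x_1\ge3/4,\ z_1<1/4\}$ consists of $M=M_j/16\ge2T$ cells. Define
\begin{equation}\label{eq:family}
f_\varepsilon=f_0+\kappa2^{-js}\sum_{Q\subset\Gamma}\varepsilon_Q\psi_Q .
\end{equation}
The sum is a bump of level $j$ and mass one, so $f_\varepsilon\in\cF$ by Lemma~\ref{lem:bump}. As $T\to\infty$, the function $L_\varepsilon-\mu_\varepsilon$ tends to $\kappa(x_1-1/2)$, uniformly in $x$ and $\varepsilon$. It is therefore at least $\kappa/8$ on $\Gamma$. By \eqref{eq:deriv}, Lemma~\ref{lem:test}(b) applies with $\tau\asymp2^{-js-jD}$. It gives $\cR_{\rm seq}(T)\gtrsim T^{-1-2s/D}$.

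If $q\ge4$, then $\sigma=s$ and $\lambda_T=1$, and Step 1 implies both assertions. From now on, let $q<4$. For a level $j$, put $\alpha_j=\kappa2^{j(d/4-\sigma)}$. By Lemma~\ref{lem:bump}, every bump $\phi$ of level $j$ and mass $2^{-jd}$ satisfies
\begin{equation}\label{eq:amp}
\|\alpha_j\phi\|_4\lesssim\kappa2^{-j\sigma}\le\kappa,\qquad|\alpha_j\phi|_{s,q}\lesssim\kappa2^{j(s-cd-\sigma)}\le\kappa .
\end{equation}

\emph{Step 2: the term $T^{-1-4\sigma/d}$.} Take the least $j$ with at least $2T$ outer cells; then $2^{jd}\asymp T$. For each outer cell $Q$, the model $\alpha_j\psi_Q(x)$ belongs to $\cF$ by \eqref{eq:amp}. Its numerator is
\[
\alpha_j^2\Big(\int\psi_Q^2-\Big(\int\psi_Q\Big)^2\Big)\asymp\alpha_j^2\,2^{-jd}\asymp T^{-1/2-2\sigma/d}.
\]
Lemma~\ref{lem:test}(a), with the zero function as base model, gives $\cR_{\rm seq}(T)\gtrsim T^{-1-4\sigma/d}$.

\emph{Step 3: fixed designs.} Take the least $j$ with $M_j\ge2T$; then $2^{jD}\asymp T$. The law of the design does not depend on $f$. Hence there is an outer cell $Q^*$ of level $j$ such that the slab $\{x\in Q^*\}$ receives at most $T|Q^*|$ points in expectation, for every model. This slab consists of $M=M_j|Q^*|\asymp2^{j(D-d)}$ cells, and $T|Q^*|\le M/2$.

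Fix $x^*\in Q^*$ and a smooth, compactly supported function $\chi:\mathbb R^{|\cU|}\to[0,1]$ that equals one on $[-1,1]^{|\cU|}$. Put
\[
\chi_k(x)=\chi\Big(\big(2^{k\gamma_i}(x_i-x_i^*)\big)_{i\in\cU}\Big).
\]
This is a bump of level $k$ and mass $2^{-kd}$. It equals one on $Q^*$ whenever $k\le j$. Define
\[
(\zeta,\beta)=\begin{cases}\big(j^{-1/2}\sum_{k=1}^j\chi_k,\ \sqrt j\big),&(q,s)=(2,d/2),\\[2pt] (8\chi_j,\ 8),&\text{otherwise,}\end{cases}
\qquad
f_\varepsilon=\alpha_j\Big(\zeta+\sum_Q\varepsilon_Q\psi_Q\Big),
\]
where the last sum runs over the cells of the slab.

We check that $f_\varepsilon\in\cF$. The sum over $Q$ is a bump of level $j$ and mass $2^{-jd}$, and so is $8\chi_j$. Both are covered by \eqref{eq:amp}. If $(q,s)=(2,d/2)$, then $\alpha_j=\kappa$, and Lemma~\ref{lem:bump} gives
\[
\|\zeta\|_4\lesssim j^{-1/2}\sum_{k=1}^j2^{-kd/4}\lesssim1,\qquad
|\zeta|_{s,2}\lesssim j^{-1/2}\Big\|\Big(\sum_{k=1}^j2^{-\eta|l-k|}\Big)_{l\ge0}\Big\|_{\ell^2}\lesssim1 .
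\]
The last step is Young's convolution inequality. Thus $f_\varepsilon\in\cF$ in both cases.

We have $\zeta=\beta$ on $Q^*$ and $\beta^2\asymp\lambda_T$. For large $T$, also $\beta\ge8$ and $\int\zeta\le\beta/4$. On $Q^*$, it follows that
\[
L_\varepsilon-\mu_\varepsilon\ge\alpha_j(\beta-1-\beta/4-1)\ge\alpha_j\beta/2 .
\]
By \eqref{eq:deriv}, Lemma~\ref{lem:test}(b) applies with $\tau\asymp\alpha_j^2\beta2^{-jD}$. Therefore
\[
\cR_{\rm fix}(T)\gtrsim\alpha_j^4\beta^2\,2^{-2jD}\,2^{j(D-d)}\asymp\beta^2\,2^{-jD-4j\sigma}\asymp\lambda_TT^{-1-4\sigma/D}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:index}}\label{app:index}

\begin{proof}
Put $W=\Var(Y)$. Spend half of the budget on $V_{\rm SS}$, and the other half on the SS estimator $\widehat W$ for the full set $[p]$. Since $W\ge v_0$ and $0\le S^\cU\le1$,
\[
\Big|\frac{V_{\rm SS}}{\max(\widehat W,v_0)}-S^\cU\Big|\le\frac{|V_{\rm SS}-V|+|\widehat W-W|}{v_0}.
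\]
Apply Proposition~\ref{prop:ss} to both terms, and use $\sigma'\le\sigma$. No logarithm arises for $\widehat W$, because $(q,s)\ne(2,D/2)$. If $(q,s)=(2,d/2)$, then $4\sigma'<2s$, so $T^{-4\sigma'/D}$ absorbs $\lambda_TT^{-2s/D}$. This proves the upper bound with a fixed design.

For the lower bound, use the family \eqref{eq:family}. At $f_0$ we have $W=\kappa^2/6$ and $S^\cU=1/2$. Take $v_0<\kappa^2/6$. With $\phi_Q=\kappa2^{-js}\psi_Q$,
\[
\frac{\partial S^\cU(f_\varepsilon)}{\partial\varepsilon_Q}=\frac{2}{W(f_\varepsilon)}\iint\Big[L_\varepsilon-\mu_\varepsilon-S^\cU(f_\varepsilon)\,(f_\varepsilon-\mu_\varepsilon)\Big]\phi_Q .
\]
The bracket tends uniformly to $\kappa(x_1-z_1)/2$, which is at least $\kappa/4$ on $\Gamma$. Lemma~\ref{lem:test}(b) gives the lower bound $T^{-1-2s/D}$ for every sequential procedure. This suffices when $q\ge4$.

Let $q<4$, and take the least $j$ with $M_j\ge2T$. Fix a product of $p$ nonzero smooth functions of one variable, each with compact support in $(0,1)$ and integral zero. Let $\widetilde\psi_Q$ be its affine copy on a cell $Q$, and put $\phi_Q=\kappa2^{j(D/4-\sigma')}\widetilde\psi_Q$. The calculation in \eqref{eq:amp}, with $D$ in place of $d$, shows that $f_0+\phi_Q\in\cF$. We have $\ol{\phi_Q}=0$, and $\phi_Q$ is orthogonal to $f_0$ and to the constants. Adding $\phi_Q$ to $f_0$ therefore leaves $V$ unchanged and increases $W$ by $\|\phi_Q\|_2^2\asymp T^{-1/2-2\sigma'/D}$. The index changes by an amount of the same order. Lemma~\ref{lem:test}(a) gives the remaining term $T^{-1-4\sigma'/D}$.
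\end{proof}

\end{document}
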